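\documentclass{article}

\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Exact randomization tests for linear statistics\\ in nearly linear expected time under the null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An exact randomization test compares the observed statistic with its value under every possible treatment assignment. Its decision is \#P-hard in the worst case, and it is usually replaced by a Monte-Carlo test, which may decide differently. We show that for linear statistics of a binary treatment, with ties broken at random, the exact decision is cheap on average. Let there be $n$ integer responses of $\beta$ bits, and let the design be complete or independent randomization with treatment probabilities in $[\kappa,1-\kappa]$. We give a sequential algorithm that never errs and whose expected running time under the null is $n\,((\beta+\log n)/\kappa)^{O(1)}$, for every response vector and every level $\alpha$. If $\beta$ and $1/\kappa$ are polylogarithmic in $n$, this is the cost of polylogarithmically many permutations. Under alternatives with a monotone likelihood ratio the bound grows by a factor $O(1/\alpha)$. The main technical step is to enclose a tail probability, with certainty, in an interval of length $\delta$ at a cost that is sublinear in $1/\delta$. The result is theoretical and its constants are large.
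\end{abstract}

\tableofcontents

\section{Introduction}

Consider an experiment with $n\geq 2$ units, responses $x_1,\dots,x_n\in\{0,\dots,2^\beta-1\}$, $\beta\geq1$, and an observed treatment assignment $W^{\mathrm{obs}}\in\{0,1\}^n$. We condition on the responses and on any covariates, and use the linear statistic $S(w)=\sum_{j=1}^n x_jw_j$. Let $W$ be a fresh draw from one of two designs:
\begin{itemize}
\item \emph{Complete design.} $W$ is uniform on the vectors with exactly $m$ ones, where $0<m<n$. Here we put $p_j=m/n$ for all $j$.
\item \emph{Independent design.} The $W_j$ are independent Bernoulli$(p_j)$ variables, where each $p_j\in(0,1)$ is a ratio of $\beta$-bit integers.
\end{itemize}
The hypothesis to be tested is
\[
H_0:\ W^{\mathrm{obs}}\text{ has the same distribution as }W.
\]
We write $\Pr$ and $\EE_W$ for probability and expectation over $W$, and put $G(s)=\Pr(S(W)>s)$. The exact p-value is
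\begin{equation}\label{eq:Q}
Q=(1-\theta)\,G(s)+\theta\,G(s-1),\qquad s=S(W^{\mathrm{obs}}),
\end{equation}
where $\theta\sim U[0,1]$ is independent of the data and breaks ties. Under $H_0$, $Q$ is uniform on $[0,1]$. The exact test at level $\alpha\in(0,1)$ rejects if $Q\leq\alpha$.

Since \eqref{eq:Q} involves exponentially many assignments, $Q$ is normally estimated by sampling. Fischer and Ramdas \cite{FR} call $Q$ the limiting permutation p-value. They ask how early sampling can stop, under the null and the alternative, while keeping the \emph{resampling risk} small. This is the probability of deciding differently from the exact test \cite{FF}. Their binomial mixture strategy has zero resampling risk when $Q<c$, for a chosen $c<\alpha$.

Sampling cannot extend this guarantee to both sides of $\alpha$. A Monte-Carlo test observes i.i.d.\ Bernoulli$(Q)$ indicators, and every finite string of indicators has positive probability for every $Q\in(0,1)$. Even a uniform bound below $1/2$ on the resampling risk forces the expected number of samples to be infinite when $Q$ is uniform \cite{Gandy}.

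What does the exact decision cost if we may use the form of the statistic? Set
\[
B=\beta+\lceil\log_2n\rceil,\qquad \kappa=\min_j\min(p_j,1-p_j).
\]
Time means bit operations on a random access machine, and $\theta$ and $\alpha$ are read one binary digit at a time.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following properties, for both designs and every response vector. If $Q\neq\alpha$, the algorithm stops almost surely. Whenever it stops, it returns $\one\{Q\leq\alpha\}$. Its expected time is at most
\[
M\,n\,(B/\kappa)^C
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $H_0$ holds, $\alpha$ is arbitrary, and $M=2$.
\item[(b)] The likelihood ratio of $W^{\mathrm{obs}}$ with respect to the design is a nondecreasing function of $S$, $\alpha$ is arbitrary, and $M=4/\alpha$.
\item[(c)] $W^{\mathrm{obs}}$ and $\theta\in[0,1]$ are fixed arbitrarily, the time is averaged over $\alpha$ uniform on an interval of length $\lambda$, and $M=2/\lambda$.
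\end{enumerate}
\end{theorem}

The internal randomness of the algorithm affects its running time but never its decision. Thus the resampling risk is zero on both sides of $\alpha$, and no power is lost against any alternative.

When $B/\kappa$ is polylogarithmic in $n$, the bound in (a) is optimal up to polylogarithmic factors. Indeed, with fair coins, all $x_j=1$ and $\alpha=0.05$, a procedure that never errs has to read $n/2-O(\sqrt n)$ of the labels. Even for long responses the bound is polynomial in $\beta$, although the decision is then \#P-hard for a worst-case $W^{\mathrm{obs}}$ (Proposition~\ref{prop:hard}).

\begin{remark}\label{rem:ties}
Breaking ties at random is the convention of \cite{FR}, and it gives the test size exactly $\alpha$. The conservative p-value $\Pr(S(W)\geq s)$ is the case $\theta=1$. It is covered by part (c), but not by parts (a) and (b).
\end{remark}

\begin{example}[Two-sample permutation tests]
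In the complete design, the difference in means and the pooled $t$-statistic are increasing functions of $S$. Linear rank tests arise by taking the $x_j$ to be scores. Since $\kappa\geq 1/n$, the bound in (a) is polynomial in $n$ and $\beta$ for all group sizes. Part (b) applies to independent responses from a natural exponential family, such as the Poisson family, with the larger parameter in the treated group.
\end{example}

\begin{example}[Conditional randomization and sign-flip tests]
The independent design is that of the conditional randomization test \cite{Candes} for a binary treatment. A score statistic $\sum_j(W_j-p_j)x_j$, with residuals $x_j$ that do not depend on the treatment and are stored in fixed point, differs from $S$ by a constant. A negative $x_j$ is handled by exchanging the two labels of unit $j$. The choice $p_j=1/2$ gives the sign-flip test for matched pairs.
\end{example}

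\subsection{The approach at a high level}

The algorithm works in rounds. Round $r$ produces an interval of length $O(2^{-r})$ that certainly contains $Q$, and we stop once $\alpha$ lies outside it. Since $Q$ is uniform under $H_0$, round $r$ is reached with probability $O(2^{-r})$. If it costs $c_r$, the expected time is of order
\[
\sum_{r\geq 1}2^{-r}c_r.
\]
Sampling needs $c_r\approx n4^r$, even without certainty. A cost of $n2^r$ is still too high, since every round then contributes equally to the sum. We need a cost nearly linear in $n$ for the early rounds, and a cost below $2^r$ for the late ones.

Two strategies provide these. Both reduce the statistic modulo a random prime, which can only create additional coincidences, so both overestimate $G(s)$. Overestimates of $G(s)$ and $1-G(s)$ whose sum is close to one certify each other.

The late rounds are the difficult ones. There we need a point probability modulo a prime $P$ to accuracy $1/P$, in less than $P$ steps. To see the idea, take fair coins and $d$ responses without additive structure. Enumerating two halves of the assignment separately costs $2^{d/2}$, which is cheap if $P$ is much larger than $2^{d/2}$. Otherwise we use Fourier inversion. The Fourier coefficients are products of $d$ cosines, and at a typical frequency they have size at most about $(2/\pi)^d$. Because $2/\pi<2^{-1/2}$, the two regimes overlap: whenever enumeration is too slow, a typical coefficient is below $1/P$ and can be dropped. The proof has to find the atypical frequencies without visiting the others, and to handle arbitrary responses and unequal probabilities.

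\subsection{Related work}

Monte-Carlo permutation tests go back to Dwass \cite{Dwass}. Sequential versions include \cite{BC,FF,Gandy,FR}, and Stoepker and Castro \cite{SC} compare their guarantees. These methods apply to any statistic, whereas ours needs a linear one. Saddlepoint methods \cite{Robinson} also use linearity, but their guarantees are asymptotic. Pagano and Tritchler \cite{PT} compute exact permutation distributions by inverting the characteristic function, in time polynomial in the range of the statistic and hence exponential in $\beta$. Abraham \cite{Abraham} gives recent fast exact algorithms for tests on counts.

Computing $G(s)$ for fair coins is the problem of counting knapsack solutions. It can be solved to relative error $\varepsilon$ deterministically in time $O(n^3\varepsilon^{-1}\log(n/\varepsilon))$ \cite{SVV} or $\widetilde O(n^{2.4}\varepsilon^{-1.4})$ \cite{JPS}. Randomized schemes that may fail with small probability are faster \cite{Dyer,FJ}. Chen, Ma, Mao and Zhang \cite{CMMZ} reach $O(n+\varepsilon^{-1-c})$ for every fixed $c>0$. Relative error is a stronger requirement than our additive error. However, all these bounds are at least linear in $1/\varepsilon$, and an exponent above one makes the terms $2^{-r}c_r$ grow exponentially.

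The closest earlier result is therefore that of \v{S}tefankovi\v{c}, Vempala and Vigoda \cite{SVV}. Run in rounds until the count is exact, their scheme would give expected time $O(n^5)$ for fair coins, at unit cost per arithmetic operation. To our knowledge, neither a nearly linear bound for the exact test nor a zero-error approximation with sublinear dependence on the inverse error has been published.

Several ingredients are borrowed. Beier and V\"ocking \cite{BV} raise the precision until an answer is certified, and thereby obtain expected polynomial time for optimization problems with random coefficients. The reduction of an inequality to a few equalities follows \cite{VW,NLZ}. Meeting in the middle is due to Horowitz and Sahni \cite{HS}. Splitting a set into dissociated blocks and a remainder of low dimension is a device of Bourgain \cite{Bourgain}. Locating large values through sums over groups is related to the outlier search of Valiant \cite{Valiant} and to the filters used in sparse Fourier transforms \cite{HIKP}.

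\subsection{Outline of the paper and contributions}

Section~\ref{sec:general} turns overestimates into exact decisions. Section~\ref{sec:smooth} gives the smoothing strategy, whose cost is nearly linear in $n$ and in $2^r$. Section~\ref{sec:sieve} gives the sieve strategy, whose cost is polynomial in $n$ and sublinear in $2^r$. Its core, Theorem~\ref{thm:core}, is our main technical contribution. Section~\ref{sec:combine} combines the strategies and proves Theorem~\ref{thm:main}. Section~\ref{sec:hard} shows that the decision is hard without averaging.

Throughout, $\log$ is the natural logarithm, $\ee(y)=\exp(2\pi\mathrm{i}y)$, and all implied constants are absolute.

\section{From overestimates to exact decisions}\label{sec:general}

An \emph{overestimate of order $r$} of a number $g$ is a random number $U$ such that
\[
U\geq g\ \text{ always},\qquad \EE[U]\leq g+2^{-r}.
\]
It suffices to construct overestimates of $G(s)$ for integers $0\leq s<\sum_jx_j$, since $G(s)$ is $0$ or $1$ otherwise. Such a construction also applies to $1-G(s)$. The vector $W'=(1-W_j)_j$ follows a design of the same type with the same $\kappa$, and $1-G(s)=\Pr(S(W')>\sum_jx_j-s-1)$.

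\begin{algorithm}
\caption{Sequential computation of the exact test}\label{alg:general}
\hspace*{\algorithmicindent}\textbf{Input:} Responses, design, $s=S(W^{\mathrm{obs}})$, tie-breaker $\theta$ and level $\alpha$.\\
\hspace*{\algorithmicindent}\textbf{Output:} The decision $\one\{Q\leq\alpha\}$.
\begin{algorithmic}[1]
\For{$r=1,2,\dots$}
\For{$s'\in\{s,s-1\}$}
\Repeat
\State Draw fresh overestimates $U$ of $G(s')$ and $U'$ of $1-G(s')$, both of order $r$
\Until{$U+U'\leq 1+4\cdot 2^{-r}$}
\State $\widetilde G(s')=(U+1-U')/2$
\EndFor
\State Let $\theta_r,\alpha_r$ consist of the first $r$ binary digits of $\theta,\alpha$
\State $\widetilde Q_r=(1-\theta_r)\widetilde G(s)+\theta_r\widetilde G(s-1)$
\If{$|\widetilde Q_r-\alpha_r|>4\cdot2^{-r}$}
\State \Return $\one\{\widetilde Q_r<\alpha_r\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:general}
In Algorithm~\ref{alg:general} we always have $|\widetilde Q_r-Q|\leq3\cdot2^{-r}$. The output is always correct, and the algorithm stops almost surely if $Q\neq\alpha$. Suppose that line 4 takes expected time at most $c_r\geq r^2$ for every $s'$, and that for some $M\geq1$,
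\begin{equation}\label{eq:margin}
\PP(|Q-\alpha|\leq\delta)\leq M\delta\quad\text{for all }\delta>0.
\end{equation}
Then the expected time of Algorithm~\ref{alg:general} is $O(M\sum_{r\geq1}2^{-r}c_r)$.
\end{proposition}

\begin{proof}
The interval $[1-U',U]$ contains $G(s')$. Its length is nonnegative and has mean at most $2\cdot2^{-r}$. By Markov's inequality, each pass through line 4 succeeds with probability at least $1/2$. Hence round $r$ takes expected time $O(c_r)$, conditional on the input and on the earlier rounds.

After a successful pass, $|\widetilde G(s')-G(s')|\leq2\cdot2^{-r}$. Replacing $\theta$ by $\theta_r$ changes \eqref{eq:Q} by at most $2^{-r}$, which gives the first claim. Thus $\widetilde Q_r-\alpha_r$ is within $4\cdot2^{-r}$ of $Q-\alpha$, and the two have the same sign when the algorithm stops. If it does not stop in round $r$, then $|Q-\alpha|\leq8\cdot2^{-r}$. So it stops eventually if $Q\ne\alpha$, and by \eqref{eq:margin} it reaches round $r$ with probability at most $16M2^{-r}$.
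\end{proof}

The only randomness in our overestimates is a prime $P$, drawn uniformly from the primes in $[2^k,2^{k+1}]$ for some $k\geq2$. By Chebyshev's bound there are $\Omega(2^k/k)$ such primes. Hence $P$ can be drawn in expected time $k^{O(1)}$, using deterministic primality testing \cite{AKS}. An integer $y$ with $0<|y|\leq2^N$ has at most $N$ prime divisors, so
\begin{equation}\label{eq:prime}
\PP(P\text{ divides }y)=O(Nk2^{-k}).
\end{equation}

\section{The smoothing strategy}\label{sec:smooth}

The first strategy writes the indicator of $\{S(W)>s\}$ as a sum of smooth nonnegative bumps, one for each binary scale. Making a bump periodic only increases it, and gives it a short Fourier series.

\begin{proposition}\label{prop:smooth}
In both designs, an overestimate of order $r$ of $G(s)$ can be computed in expected time $n(Br)^{O(1)}2^r$.
\end{proposition}

\begin{proof}
Let $k\geq2$ and draw $P$ as above. Let $Z=1/2+(Z_1+\dots+Z_k)/(2k)$, where the $Z_i$ are independent $U[0,1]$ variables, and let $\Psi$ be the distribution function of $Z$. Then $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. The bump $\psi(v)=\Psi(v)-\Psi(v/2)$ is continuous, takes values in $[0,1]$ and vanishes outside $(1/2,2)$. The integer $Y=S(W)-s$ satisfies $|Y|<2^B$, so
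\begin{equation}\label{eq:bumps}
\sum_{i=0}^B\psi(Y/2^i)=\Psi(Y)-\Psi(Y/2^{B+1})=\one\{Y>0\}.
\end{equation}
Define
\[
\psi_P(v)=\sum_{h\in\ZZ}\psi(v+hP),\qquad U_0=\sum_{i=0}^B\EE_W[\psi_P(Y/2^i)].
\]
Since $\psi_P\geq\psi$, equation \eqref{eq:bumps} gives $U_0\geq G(s)$.

The difference $\psi_P(v)-\psi(v)$ is at most one, and it vanishes unless a nonzero multiple of $P$ lies in $(1/2-v,2-v)$. For $|v|<2^B$ this interval contains at most two integers, both of absolute value at most $2^{B+1}$. Applying \eqref{eq:prime} for each $W$ and $i$ yields
\begin{equation}\label{eq:excess}
\EE[U_0]\leq G(s)+O(B^2k2^{-k}).
\end{equation}

We now compute $U_0$. The derivative of $\psi$ is the density of $Z$ minus the density of $2Z$. Hence $\widehat\psi(\xi)=\int\psi(v)\ee(-\xi v)\,dv$ satisfies $\widehat\psi(0)=3/4$ and, for $\xi\neq0$,
\[
\widehat\psi(\xi)=\frac{\chi(\xi)-\chi(2\xi)}{2\pi\mathrm{i}\xi},\qquad
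\chi(\xi)=\ee(-3\xi/4)\left(\frac{\sin(\pi\xi/(2k))}{\pi\xi/(2k)}\right)^k.
\]
In particular $|\widehat\psi(\xi)|\leq(2k/(\pi|\xi|))^k/(\pi|\xi|)$. Put $\varphi(t)=\EE_W[\ee(tS(W))]$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\EE_W[\psi_P(Y/2^i)]=\frac1P\sum_{h\in\ZZ}\widehat\psi\Big(\frac hP\Big)\,\ee\Big(-\frac{hs}{2^iP}\Big)\,\varphi\Big(\frac{h}{2^iP}\Big).
\end{equation}
The terms with $|h|>2kP$ contribute at most
\[
2\int_{2k}^\infty\Big(\frac{2k}{\pi\xi}\Big)^k\frac{d\xi}{\pi\xi}=\frac{2}{k\pi^{k+1}}\leq2^{-k}.
\]
So $O(BkP)$ values of $\varphi$ are needed, each to $O(B+k)$ binary digits and at a rational point with $O(B+k)$ bits.

In the independent design, $\varphi(t)=\prod_j(1-p_j+p_j\ee(tx_j))$. In the complete design, $\varphi(t)$ is the coefficient of $\zeta^m$ in $\prod_j(1-p_j+p_j\ee(tx_j)\zeta)$, divided by the probability $\pi_m$ that a Binomial$(n,m/n)$ variable equals $m$. The number $\pi_m$ is the same coefficient at $t=0$. It is at least $1/(n+1)$, because $m$ is the mode.

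We multiply the $n$ factors along a balanced binary tree. The coefficients of each factor have $\ell^1$-norm one, and this norm is submultiplicative. Rounding all intermediate coefficients to $N\geq 4B$ digits therefore causes an error of $O(n^22^{-N})$, so $N=O(B+k)$ suffices. With fast multiplication \cite{SS}, one value of $\varphi$ costs $n(Bk)^{O(1)}$.

We obtain a real number within $(B+2)2^{-k}$ of $U_0$, and add $(B+2)2^{-k}$ to it. By \eqref{eq:excess}, the result is an overestimate of order $r$ for a suitable $k=r+O(\log(Br))$. The expected time is $n(Bk)^{O(1)}2^k=n(Br)^{O(1)}2^r$.
\end{proof}

\section{The sieve strategy}\label{sec:sieve}

The second strategy pays a polynomial factor in $n$ for an exponent below one in the inverse error. Define
\[
\gamma=\frac{\kappa^3}{10^6\log n}.
\]

\begin{proposition}\label{prop:sieve}
In both designs, an overestimate of order $r$ of $G(s)$ can be computed in expected time $(nBr/\kappa)^{O(1)}2^{(1-\gamma)r}$.
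\end{proposition}

The proposition rests on the following deterministic result. From now on, $O^*(\cdot)$ hides a factor $(nB\kappa^{-1}\log P)^{O(1)}$.

\begin{theorem}\label{thm:core}
Let $P$ be an odd prime and $a_1,\dots,a_n,z\in\ZZ_P$. Let the $W_j$ be independent Bernoulli$(p_j)$ variables, where each $p_j\in[\kappa,1-\kappa]$ is a ratio of $B$-bit integers. Then $\Pr(\sum_ja_jW_j=z)$ can be computed to within $1/P$, deterministically, in time $O^*(P^{1-\gamma})$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:sieve}]
For $i=0,\dots,B$, let
\[
Y_i(w)=\sum_j\lfloor x_j/2^i\rfloor w_j-\lfloor s/2^i\rfloor.
\]
Then $Y_0=S-s$, $Y_B=0$ and $-1\leq Y_i-2Y_{i+1}\leq n$. In particular, $Y_{i+1}\geq1$ implies $Y_i\geq1$. So if $S(w)>s$, there is exactly one $i<B$ with $Y_i\geq1$ and $Y_{i+1}\leq0$, and otherwise there is none. For this $i$ we have $Y_i\leq n$ and $Y_{i+1}\geq-n$. Hence $\{S>s\}$ is the disjoint union of the $Bn(n+1)$ events
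\[
\{Y_i=v,\ Y_{i+1}=v'\},\qquad 0\leq i<B,\quad 1\leq v\leq n,\quad -n\leq v'\leq0.
\]

Put $f_0(w)=\sum_jw_j-m$ and $\pi_*=\pi_m$ in the complete design. Put $f_0=0$ and $\pi_*=1$ in the independent design. To each event above we attach the integer affine function
\[
f=f_0+2^{B+2}(Y_i-v)+2^{2B+4}(Y_{i+1}-v').
\]
Each of $f_0$, $Y_i-v$ and $Y_{i+1}-v'$ has absolute value at most $2^{B+1}$. Thus $f=0$ if and only if all three vanish, and $|f|\leq2^{3B+6}$. Let $\Pr'$ refer to independent Bernoulli$(p_j)$ coordinates. The design is $\Pr'$ conditioned on $f_0=0$, so
\[
G(s)=\frac1{\pi_*}\sum_f{\Pr}'(f(W)=0).
\]

Draw $P$ from $[2^k,2^{k+1}]$. By Theorem~\ref{thm:core}, compute for each $f$ a number $q_f$ within $1/P$ of ${\Pr}'(f(W)\equiv0\bmod P)$. Return $U=\pi_*^{-1}\sum_f(q_f+1/P)$. Then $U\geq G(s)$ always. By \eqref{eq:prime} and $\pi_*\geq1/(n+1)$,
\[
\EE[U]\leq G(s)+O(n^3B^2k2^{-k}).
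\]
A suitable $k=r+O(\log(nBr))$ gives the claim.
\end{proof}

The rest of this section proves Theorem~\ref{thm:core}. We use the parameters
\begin{equation}\label{eq:params}
\eta=\frac{\kappa}{300},\qquad b=\Big\lfloor\frac{\eta\kappa\log P}{10\log n}\Big\rfloor,\qquad\text{so that}\quad n^{5b}\leq P^{\eta\kappa/2}.
\end{equation}
If $b=0$, then $P^\gamma\leq e$, and convolving the $n$ distributions on $\ZZ_P$ in time $O^*(P)$ is fast enough. So assume $b\geq1$.

\subsection{Dissociated blocks and a small remainder}

Call a set $A$ of indices \emph{dissociated} if $\sum_{j\in A}c_ja_j\neq0$ in $\ZZ_P$ for every nonzero $c\in\{-2,\dots,2\}^A$.

\begin{lemma}\label{lem:blocks}
In time $O^*(n^{5b})$ one can partition $\{1,\dots,n\}$ into dissociated blocks of size $b$ and a remainder $R$, and compute the law $\nu$ of $\sum_{j\in R}a_jW_j$. This law has at most $n^{5b}$ atoms.
\end{lemma}

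\begin{proof}
Start from the empty set and scan the unused indices, adding an index whenever the set stays dissociated. Each check involves at most $5^b\leq n^{5b}$ combinations. When the set reaches size $b$, put it aside as a block and start again.

The last scan ends with a set $A_0$ of size less than $b$ that is maximal among the dissociated subsets of the unused indices $R$. Each $j\in R\setminus A_0$ therefore satisfies a relation with $A_0$ in which $c_j\in\{\pm1,\pm2\}$. So for every $j\in R$, the element $2a_j$ is a combination of $(a_i)_{i\in A_0}$ with integer coefficients in $[-4,4]$. Since $2$ is invertible modulo $P$, the subsets of $R$ have at most $(8n+1)^b\leq n^{5b}$ distinct sums. We obtain $\nu$ by adding one variable at a time and merging equal sums.
\end{proof}

Let $D$ be the union of the blocks and $d=|D|$. We group the assignments on $D$ by their approximate probability. Write $p_j(1)=p_j$ and $p_j(0)=1-p_j$, and choose integers $\ell_j(0),\ell_j(1)\geq0$ with
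\begin{equation}\label{eq:level}
|\ell_j(v)+n\log p_j(v)|\leq1,\qquad v\in\{0,1\}.
\end{equation}
The \emph{level} of an assignment $w$ on a subset $I\subseteq D$ is $\sum_{j\in I}\ell_j(w_j)$. By \eqref{eq:level}, an assignment of level $\ell$ has probability at least $e^{-1-\ell/n}$. With $\Lambda=1+\log(1/\kappa)\leq1/\kappa$ we have $\ell_j(v)\leq n\Lambda$, so no level exceeds $L=\lfloor dn\Lambda\rfloor$. For $y\in\ZZ_P$ define
\[
\mu_\ell(y)=\Pr\Big(\sum_{j\in D}\ell_j(W_j)=\ell,\ \sum_{j\in D}a_jW_j=y\Big).
\]
The probability that we want is $\sum_{\ell=0}^L(\mu_\ell*\nu)(z)$.

Fix an integer $J$ with $4(L+1)P\leq e^J\leq40(L+1)P$. We call a level $\ell\in\{0,\dots,L\}$ \emph{light} if
\begin{equation}\label{eq:light}
\frac{\ell}{2n}+\eta d\geq J,
\end{equation}
and \emph{heavy} otherwise.

\subsection{Heavy levels: meeting in the middle}

\begin{lemma}\label{lem:heavy}
For a heavy level $\ell$, the number $(\mu_\ell*\nu)(z)$ can be computed exactly in time $O^*(P^{1-\eta\kappa/2})$.
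\end{lemma}

\begin{proof}
Let $V=e^{\ell/(2n)}$. From $\ell\leq dn\Lambda$ we get $e^{-\eta d}\leq V^{-2\eta/\Lambda}$. Since $\ell$ is heavy, $V<e^Je^{-\eta d}$, and hence $V^{1+2\eta/\Lambda}\leq40(L+1)P$. Using $1/(1+2y)\leq1-y$ for $0\leq y\leq1/2$, and $\eta/\Lambda\geq\eta\kappa$, we find
\begin{equation}\label{eq:V}
V\leq40(L+1)P^{1-\eta\kappa}.
\end{equation}

Order $D$, and cut each assignment of level $\ell$ after its shortest prefix of level at least $\ell/2$. Both parts have level at most $\ell/2+n\Lambda$. Any partial assignment obeying this bound has probability at least $\kappa/(e^2V)$, so there are at most $e^2V/\kappa$ of them on each fixed index set. Levels do not decrease when a coordinate is appended. We can therefore list all such prefixes and suffixes in time $O^*(V)$, by appending one coordinate at a time and discarding those above the bound.

Now fix the position of the cut and the level $\ell'$ of the prefix. The corresponding assignments form a product set. One factor consists of the prefixes of level $\ell'$ that first reach $\ell/2$ at the cut, and the other of the suffixes of level $\ell-\ell'$. For an atom $y$ of $\nu$, sort both lists by their sums in $\ZZ_P$, merge equal sums, and add the products of probabilities over pairs with total $z-y$. This takes time $O^*(V)$.

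Summing over cuts and prefix levels, and over atoms with weights $\nu(y)$, takes time $O^*(n^{5b}V)$. The claim follows from \eqref{eq:params} and \eqref{eq:V}.
\end{proof}

\subsection{Light levels: few frequencies matter}

For $t\in\ZZ_P$ write $\widehat\mu_\ell(t)=\sum_y\mu_\ell(y)\ee(ty/P)$. The next lemma gives a single nonnegative function, sparse and of small mean, that exceeds one wherever a light level has a relevant Fourier coefficient.

\begin{lemma}\label{lem:majorant}
There is an explicit function $F(t)=\sum_{y\in\ZZ_P}f(y)\ee(ty/P)$ on $\ZZ_P$, a sum of at most $n(L+1)5^b$ exponential terms, such that
\begin{enumerate}
\item[(i)] $F\geq0$ and $f(0)\leq n(L+1)e^{-2\eta b}$;
\item[(ii)] if $F(t)\leq1$, then $|\widehat\mu_\ell(t)|\leq1/(2(L+1)P)$ for every light $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence,
\begin{equation}\label{eq:gen}
\Pi_t(\zeta):=\sum_{\ell=0}^L\widehat\mu_\ell(t)\zeta^\ell=\prod_{j\in D}\Big(p_j(0)\zeta^{\ell_j(0)}+p_j(1)\zeta^{\ell_j(1)}\ee(ta_j/P)\Big).
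\end{equation}
Let $u$ range over $\{0,1/(L+1),\dots,L/(L+1)\}$. Discrete Fourier inversion on the circle of radius $e^{1/(2n)}$ gives
\begin{equation}\label{eq:cauchy}
|\widehat\mu_\ell(t)|\leq e^{-\ell/(2n)}\max_u\big|\Pi_t(e^{1/(2n)}\ee(u))\big|.
\end{equation}

On this circle the probabilities are replaced, almost exactly, by their square roots. By \eqref{eq:level}, the number $\omega_j(v)=p_j(v)e^{\ell_j(v)/(2n)}$ is within a factor $e^{1/(2n)}$ of $\sqrt{p_j(v)}$. Put
\[
\sigma_j^2=\omega_j(0)^2+\omega_j(1)^2,\qquad\rho_j=2\omega_j(0)\omega_j(1)/\sigma_j^2.
\]
Then $\prod_{j\in D}\sigma_j\leq e^{1/2}<2$. Since $n\geq2$ and $p_j(1-p_j)\geq\kappa/2$, we also have
\[
1\geq\rho_j\geq2e^{-2/n}\sqrt{p_j(1-p_j)}\geq\sqrt\kappa/2.
\]
At $\zeta=e^{1/(2n)}\ee(u)$, the $j$-th factor of \eqref{eq:gen} has modulus
\[
\sigma_j\sqrt{1+\rho_j\cos\big(2\pi(u_j+ta_j/P)\big)},\qquad u_j=u\,(\ell_j(1)-\ell_j(0)).
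\]

For $|v|\leq1$ we have $\sqrt{1+v}\leq1+v/2-v^2/12$. Indeed, the right side is positive, and its square is $1+v+v^2(1-v)/12+v^4/144$. So the modulus is at most $\sigma_jg_j(u_j+ta_j/P)$, where
\[
g_j(y)=1+\frac{\rho_j}{2}\cos(2\pi y)-\frac{\rho_j^2}{12}\cos^2(2\pi y).
\]
This is a positive trigonometric polynomial of degree two. Its constant term is $1-\rho_j^2/24\leq1-\kappa/96\leq e^{-3\eta}$. Define
\[
F(t)=e^{\eta b}\sum_{\text{blocks }A}\ \sum_u\ \prod_{j\in A}g_j(u_j+ta_j/P).
\]

The product for a block $A$ expands into $5^b$ terms, with frequencies $\sum_{j\in A}c_ja_j$ for $c\in\{-2,\dots,2\}^A$. Since $A$ is dissociated, only $c=0$ has frequency zero, and its coefficient is at most $e^{-3\eta b}$. This proves (i).

If $F(t)\leq1$, then each block product is at most $e^{-\eta b}$ for each $u$. Multiplying over the $d/b$ blocks and using \eqref{eq:cauchy} gives $|\widehat\mu_\ell(t)|\leq2e^{-\ell/(2n)-\eta d}$. For light $\ell$, this is at most $2e^{-J}\leq1/(2(L+1)P)$ by \eqref{eq:light}.
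\end{proof}

By (i) and Markov's inequality, few frequencies have $F(t)>1$. We cannot afford to evaluate $F$ at all $P$ points. Since $F$ is nonnegative, however, one small local sum rules out a whole interval of frequencies.

\begin{lemma}\label{lem:list}
In time $O^*(5^b+Pe^{-\eta b})$ one can list a set $\mathcal T\subseteq\ZZ_P$ of size $O^*(Pe^{-\eta b})$ that contains every $t$ with $F(t)>1$.
\end{lemma}

\begin{proof}
Let $H$ be the largest power of two with $H\leq Pe^{-\eta b}$. We use the Fej\'er kernel
\[
K(v)=\Big(\frac{\sin(\pi Hv)}{H\sin(\pi v)}\Big)^2=\frac1H\sum_{|y|<H}\Big(1-\frac{|y|}H\Big)\ee(yv).
\]
It is nonnegative, and $K(v)\geq4/\pi^2>1/3$ if $v$ is within $1/(2H)$ of an integer. For $i=0,\dots,H-1$, let
\begin{equation}\label{eq:Phi}
\Phi_i=\sum_{t\in\ZZ_P}F(t)\,K\Big(\frac iH-\frac tP\Big)=\frac PH\sum_{|y|<H}\Big(1-\frac{|y|}H\Big)f(y\bmod P)\,\ee(iy/H).
\end{equation}
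The first expression shows that $\Phi_i\geq0$. The second shows that $\sum_i\Phi_i=Pf(0)$.

We expand $F$ into its terms and evaluate the second expression for all $i$ by one fast Fourier transform of length $H$. With $O(\log(nP/\kappa))$ digits, this gives every $\Phi_i$ to within $1/12$ in time $O^*(5^b+H)$. Mark $i$ if the computed value is at least $1/4$. Let $\mathcal T$ consist of all $t$ such that $t/P$ is within $1/(2H)$ of $i/H$, modulo one, for some marked $i$.

If $F(t)>1$, then the point $i/H$ nearest to $t/P$ has $\Phi_i>1/3$. It is therefore marked, and $t\in\mathcal T$. A marked $i$ has $\Phi_i\geq1/6$, so at most $6Pf(0)$ indices are marked. Each contributes at most $P/H+1\leq4e^{\eta b}$ frequencies. By Lemma~\ref{lem:majorant}(i), $|\mathcal T|\leq24n(L+1)Pe^{-\eta b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Compute the blocks and $\nu$ by Lemma~\ref{lem:blocks}, and the contribution of the heavy levels by Lemma~\ref{lem:heavy}. There are at most $L+1=O^*(1)$ levels. The light levels contribute
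\[
\frac1P\sum_{t\in\ZZ_P}\ee(-tz/P)\,\widehat\nu(t)\sum_{\ell\text{ light}}\widehat\mu_\ell(t),\qquad\widehat\nu(t)=\prod_{j\in R}\big(1-p_j+p_j\ee(ta_j/P)\big).
\]
We keep only the terms with $t\in\mathcal T$. By Lemma~\ref{lem:majorant}(ii) and $|\widehat\nu|\leq1$, this changes the value by at most $1/(2P)$.

For each $t\in\mathcal T$, multiplying out \eqref{eq:gen} gives all $\widehat\mu_\ell(t)$ in time $O^*(1)$. The coefficients of each factor have $\ell^1$-norm at most one, so $O(\log(nP/\kappa))$ digits keep the total rounding error below $1/(2P)$.

The total time is $O^*(P^{1-\eta\kappa/2}+Pe^{-\eta b})$. Here $\eta\kappa/2=\kappa^2/600\geq\gamma$. Moreover, \eqref{eq:params} gives
\[
e^{-\eta b}\leq e^\eta P^{-\eta^2\kappa/(10\log n)}\leq2P^{-\gamma}.\qedhere
\]
\end{proof}

\section{Combining the two strategies}\label{sec:combine}

We run Algorithm~\ref{alg:general} with the smoothing strategy up to a round $r_*$, and with the sieve strategy afterwards. The switch occurs once the saving $2^{-\gamma r}$ outweighs the polynomial overhead of the sieve.

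\begin{proof}[Proof of Theorem~\ref{thm:main}]
Computing $s$ takes time $nB^{O(1)}$. Correctness and termination follow from Proposition~\ref{prop:general}.

Let $C_1$ be a constant such that line 4 costs at most $n(Br)^{C_1}2^r$ with Proposition~\ref{prop:smooth}, and at most $(nBr/\kappa)^{C_1}2^{(1-\gamma)r}$ with Proposition~\ref{prop:sieve}. Put
\[
r_*=\Big\lceil\frac2\gamma\log_2\big((nB/\kappa)^{C_1}\gamma^{-C_1-1}\big)\Big\rceil.
\]
Since $\log_2n\leq B$ and $1/\gamma\leq10^6B/\kappa^3$, we have $r_*=(B/\kappa)^{O(1)}$. The early rounds therefore give
\[
\sum_{r\leq r_*}2^{-r}c_r\leq nB^{C_1}r_*^{C_1+1}=n(B/\kappa)^{O(1)}.
\]
For the late rounds we use $\sum_{r\geq1}r^{C_1}2^{-\gamma r/2}=O(\gamma^{-C_1-1})$, which yields
\[
\sum_{r>r_*}2^{-r}c_r\leq(nB/\kappa)^{C_1}\,2^{-\gamma r_*/2}\sum_{r\geq1}r^{C_1}2^{-\gamma r/2}=O(1).
\]
By Proposition~\ref{prop:general}, it remains to check \eqref{eq:margin} in each case.

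In case (a), $Q$ is uniform, so $M=2$ works.

In case (b), given $S(W^{\mathrm{obs}})=s$, the variable $Q$ is uniform on $(G(s),G(s-1))$. The length of this interval is the null probability of $s$. So on this interval the density of $Q$ equals the likelihood ratio at $s$. The density is therefore nonincreasing, and hence at most $2/\alpha$ on $[\alpha/2,1]$. This gives \eqref{eq:margin} with $M=4/\alpha$ for $\delta\leq\alpha/2$. For larger $\delta$ the bound exceeds one.

In case (c), $Q$ is fixed and $\alpha$ has density $1/\lambda$, so $M=2/\lambda$ works.
\end{proof}

The same rounds also deliver the p-value itself.

\begin{corol}
In the setting of Theorem~\ref{thm:main}, put $\overline Q_r=\min\{1,\min_{i\leq r}(\widetilde Q_i+3\cdot2^{-i})\}$. Then $Q\leq\overline Q_r\leq Q+6\cdot2^{-r}$ always, so $\overline Q_\tau$ is a valid p-value for every data-dependent round $\tau$. Under $H_0$, the exact p-value can be correctly rounded to $h$ decimal places in expected time $10^hn(B/\kappa)^{O(1)}$.
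\end{corol}

\begin{proof}
The inequalities follow from Proposition~\ref{prop:general}, and they give $\PP(\overline Q_\tau\leq\alpha)\leq\PP(Q\leq\alpha)=\alpha$ under $H_0$. For the last claim, continue until no rounding boundary lies within $3\cdot2^{-r}$ of $\widetilde Q_r$. Round $r$ is then reached with probability $O(10^h2^{-r})$, and the bound on $\sum_r2^{-r}c_r$ above applies.
\end{proof}

\section{The exact decision is hard without averaging}\label{sec:hard}

Theorem~\ref{thm:main}(a) holds for every response vector and every level, but averages over the observed assignment. A polynomial bound for every observed assignment should not be expected, even at a fixed level.

\begin{proposition}\label{prop:hard}
Fix a rational $\alpha\in(0,1/4]$ and any $\theta\in(0,1]$. For independent designs with $\kappa\geq\alpha$, and with $\beta$ part of the input, deciding whether $Q\leq\alpha$ is \#P-hard under polynomial-time Turing reductions.
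\end{proposition}

\begin{proof}
Given positive integers $a_1,\dots,a_N,t$, computing $K_*=|\{w\in\{0,1\}^N:\sum_ja_jw_j\geq t\}|$ is equivalent to counting knapsack solutions, which is \#P-complete (see \cite{FJ}). Let $K\in\{0,\dots,2^N\}$. Take $N+2$ units with responses
\[
2a_1,\ \dots,\ 2a_N,\qquad2t-1,\qquad2t+2\textstyle\sum_ja_j.
\]
The last unit has treatment probability $p=\alpha2^{N+1}/(2^N+K)\in[\alpha,2\alpha]$, and all others have probability $1/2$. Let $W^{\mathrm{obs}}$ treat exactly the last two units.

An assignment with $S\geq s$ must treat the last unit. Among the assignments that do, one has $S=s$ and $2^N-1+K_*$ have $S>s$. Hence
\[
Q=\alpha\,\frac{2^N-1+K_*+\theta}{2^N+K},
\]
which is at most $\alpha$ if and only if $K_*\leq K$. Binary search over $K$ finds $K_*$.
\end{proof}

\section{Discussion}

Sequential Monte-Carlo tests save time because the p-value is rarely close to the level. We have shown that for linear statistics the same fact pays for the exact test. With random tie-breaking and polylogarithmic $B/\kappa$, the expected cost under the null is that of polylogarithmically many permutations, for any responses. At a fixed level, this also holds under alternatives with a monotone likelihood ratio. Table~\ref{tab:summary} compares the ways of computing one round.

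\begin{table}[h!]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{Time for error $2^{-r}$} & \textbf{Error bound holds} & \textbf{Statistic}\\ \hline
\textbf{Sampling} & about $4^r$ evaluations & with high probability & any\\ \hline
\textbf{Smoothing strategy} & $n(Br)^{O(1)}2^r$ & always & linear\\ \hline
\textbf{Sieve strategy} & $(nBr/\kappa)^{O(1)}2^{(1-\gamma)r}$ & always & linear\\ \hline
\end{tabular}
\caption{Cost of locating the exact p-value. Only the last row makes $\sum_r2^{-r}c_r$ finite.}
\label{tab:summary}
\end{table}

The result has clear limits. We have not implemented the algorithm, and $\gamma$ is so small that the sieve takes over only at accuracies far beyond practical need. For conservative tie-breaking, and for alternatives without a monotone likelihood ratio, the decision is still exact, but our time bound holds only on average over the level. The factor $1/\alpha$ in Theorem~\ref{thm:main}(b) arises because we control additive error.

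It remains open whether this factor can be replaced by a power of $\log(1/\alpha)$, and whether the dependence on $\kappa$ can be removed.

\begin{thebibliography}{99}

\bibitem{Abraham} L. Abraham. Fast exact p-values for tests on counts. arXiv:2612.32871, 2026.

\bibitem{AKS} M. Agrawal, N. Kayal and N. Saxena. PRIMES is in P. \emph{Annals of Mathematics}, 160, 2004.

\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35, 2006.

\bibitem{BC} J. Besag and P. Clifford. Sequential Monte Carlo p-values. \emph{Biometrika}, 78, 1991.

\bibitem{Bourgain} J. Bourgain. On arithmetic progressions in sums of sets of integers. In \emph{A Tribute to Paul Erd\H{o}s}. Cambridge University Press, 1990.

\bibitem{Candes} E. Cand\`es, Y. Fan, L. Janson and J. Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B}, 80, 2018.

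\bibitem{CMMZ} L. Chen, B. Ma, Y. Mao and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

\bibitem{Dwass} M. Dwass. Modified randomization tests for nonparametric hypotheses. \emph{Annals of Mathematical Statistics}, 28, 1957.

\bibitem{Dyer} M. Dyer. Approximate counting by dynamic programming. In \emph{STOC}, 2003.

\bibitem{FF} M. P. Fay and D. A. Follmann. Designing Monte Carlo implementations of permutation or bootstrap hypothesis tests. \emph{The American Statistician}, 56, 2002.

\bibitem{FJ} W. Feng and C. Jin. Approximately counting knapsack solutions in subquadratic time. arXiv:2410.22267, 2024.

\bibitem{FR} L. Fischer and A. Ramdas. Sequential Monte-Carlo testing by betting. arXiv:2401.07365, 2024.

\bibitem{Gandy} A. Gandy. Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. \emph{Journal of the American Statistical Association}, 104, 2009.

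\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi and E. Price. Simple and practical algorithm for sparse Fourier transform. In \emph{SODA}, 2012.

\bibitem{HS} E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. \emph{Journal of the ACM}, 21, 1974.

\bibitem{JPS} C. Jin, J. Park and B. Saha. Faster deterministic approximation for counting knapsack. arXiv:2610.14595, 2026.

\bibitem{NLZ} J. Nederlof, E. J. van Leeuwen and R. van der Zwaan. Reducing a target interval to a few exact queries. In \emph{MFCS}, 2012.

\bibitem{PT} M. Pagano and D. Tritchler. On obtaining permutation distributions in polynomial time. \emph{Journal of the American Statistical Association}, 78, 1983.

\bibitem{Robinson} J. Robinson. Saddlepoint approximations for permutation tests and confidence intervals. \emph{Journal of the Royal Statistical Society B}, 44, 1982.

\bibitem{SS} A. Sch\"onhage and V. Strassen. Schnelle Multiplikation gro{\ss}er Zahlen. \emph{Computing}, 7, 1971.

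\bibitem{SVV} D. \v{S}tefankovi\v{c}, S. Vempala and E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. arXiv:1008.1687, 2010.

\bibitem{SC} I. V. Stoepker and R. M. Castro. Inference with sequential Monte-Carlo computation of p-values: fast and valid approaches. arXiv:2409.18908, 2024.

\bibitem{Valiant} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62, 2015.

\bibitem{VW} V. Vassilevska Williams and R. Williams. Finding, minimizing, and counting weighted subgraphs. \emph{SIAM Journal on Computing}, 42, 2013.

\end{thebibliography}

\end{document}
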